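\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}

\title{On Double Smoothed Volatility Estimation for Recurrent Jump-Diffusions:\\ A Proof with One Deterministic Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Song's limit theorem for the double smoothed volatility estimator of a null or positive Harris recurrent jump-diffusion. Up to negligible errors, the estimator is the integral of one deterministic kernel against the quadratic variation, divided by the local time. Its bias and variance are read off from this kernel, in both bandwidth regimes at once. The printed theorem needs two corrections, as we show by counterexamples: almost sure consistency requires a stronger bandwidth condition, and kernels of unbounded support require a tail condition.
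\end{abstract}

\section{Introduction}

Pricing and risk management both call for an estimate of how the volatility of an asset depends on its level. A common model for a price or an interest rate exposed to sudden shocks is
\begin{equation}\label{model}
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int c(X_{t-},y)\,\bar\nu(dt,dy).
\end{equation}
Here $W$ is a Brownian motion, $\Pi$ is a probability measure, and $\bar\nu$ is a counting measure minus its compensator $\lambda(X_{t-})\Pi(dy)\,dt$.

Bandi and Phillips \cite{bp} introduced double smoothing for recurrent diffusions without jumps. For model \eqref{model}, single smoothed estimators were studied by Bandi and Nguyen \cite{bn} and Johannes \cite{joh}, and later by Park and Wang \cite{pw} and Kim, Park and Wang \cite{kpw}. Song \cite[Theorem 2.5]{song} stated strong consistency and asymptotic normality for the double smoothed estimator.

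The argument in \cite{song}, the only one we know of, carries a ratio of random double sums throughout. It uses iterated integrals for the bias in each bandwidth regime, a triple sum for the variance, and a strong Gaussian approximation. It also relies on a uniform modulus of continuity, equation (3.9) there, which cannot hold on a path with a jump.

Our proof removes the double sum at the outset. Let $L$ be the local time and $\eps$ the inner bandwidth. The normalized occupation density approaches the invariant density at rate $L^{-1/2}$, which is faster than the rate $(\eps L)^{-1/2}$ of the theorem. Since all terms of the estimator are nonnegative, its random weights can therefore be replaced by deterministic ones, with no need to track cancellations. The bias then comes from the second moment of one kernel, and the variance from its $L^2$ norm. We use no lemma of \cite{song} or \cite{bn}, only textbook probability.

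Several ingredients have a history. Equivalent kernels are a standard device in smoothing; see Silverman \cite{sil}. Karlsen and Tj{\o}stheim \cite{kt} applied regeneration to null recurrent kernel estimation. Limit theorems for sums over cycles of infinite mean length go back to Kesten \cite{kes}; see H\"opfner and L\"ocherbach \cite{hl} for the regularly varying case. Deterministic equivalents of occupation times are due to Chen \cite{chen}, and Loukianova and Loukianov \cite{ll} obtained uniform versions for diffusion local times.

Section 2 states the theorem and compares it with the printed version. Section 3 contains the proof and the two counterexamples.

\section{Technical assumptions and large sample properties}

The infinitesimal moments of \eqref{model} are
\[
M^2(z)=\sigma^2(z)+\lambda(z)\int c^2(z,y)\,\Pi(dy),\qquad
M^4(z)=\lambda(z)\int c^4(z,y)\,\Pi(dy).
\]
We observe $X$ at the times $\Delta,2\Delta,\dots,T=(n+1)\Delta$. The step $\Delta$ and the bandwidths $h,\eps$ are deterministic and depend on $n$. Put $D_j=X_{(j+1)\Delta}-X_{j\Delta}$ and $K_h=h^{-1}K(\cdot/h)$. The estimator at the level $x$ is
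\begin{equation}\label{est}
\hat M_n^2(x)=\frac{\Delta}{\hat L}\sum_{i=1}^nK_h(X_{i\Delta}-x)\,
\frac{\sum_{j=1}^n1_{\{|X_{j\Delta}-X_{i\Delta}|\le\eps\}}D_j^2}
{\Delta\sum_{j=1}^n1_{\{|X_{j\Delta}-X_{i\Delta}|\le\eps\}}},
\qquad \hat L=\Delta\sum_{i=1}^nK_h(X_{i\Delta}-x).
\end{equation}
This is the estimator of \cite{song} with its visit times taken on the sampling grid, as they are in the proof there. Let $L_t(a)$ be the density at $a$ of the time spent by $X$ up to $t$. We write $L=L_T(x)$, which is $\bar L_X(T,x)$ in \cite{song}, and $\rho(u)=\sqrt{u\log(e/u)}$.

\begin{ass}\label{a1}
$X$ is a c\`adl\`ag strong Markov solution of \eqref{model} on an open interval containing $x$, and $\sigma(x)\ne0$. The functions $\mu,\sigma$ are locally Lipschitz, and $\lambda$ and $c(\cdot,y)$ are continuous. For some $\alpha>2$,
\[
|\mu(z)|+|\sigma(z)|+\lambda(z)\!\int|c(z,y)|\,\Pi(dy)\le C(1+|z|),\qquad
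\lambda(z)\!\int|c(z,y)|^\alpha\,\Pi(dy)\le C(1+|z|^\alpha).
\]
\end{ass}

\begin{ass}\label{a2}
$X$ is Harris recurrent.
\end{ass}

We write $s$ for the density near $x$ of the invariant measure. It exists by Lemma \ref{lt}.

\begin{ass}\label{a3}
$K$ is a symmetric $C^1$ probability density with $\int|K'|<\infty$ and $K_2=\int u^2K(u)\,du<\infty$.
\end{ass}

\begin{ass}\label{a4}
$T\to\infty$ and $\Delta,h,\eps\to0$. Almost surely, $\eps L\to\infty$ and $L\rho(\Delta)/(h\wedge\eps)\to0$.
\end{ass}

\begin{ass}\label{a5}
For every $\delta>0$, the number $\kappa_n=\sup_{|a|\ge\delta}a^2K_h(a)$ satisfies $T\kappa_n=o_P(h^2L)$.
\end{ass}

\begin{remark}
Assumption \ref{a5} is automatic if $K$ has compact support. It also holds if $X$ is positive recurrent and $K(u)=o(|u|^{-3})$, or if $K$ is Gaussian and $h^2\log T\to0$.
\end{remark}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a5} hold.

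\emph{(i)} $\hat M_n^2(x)\to M^2(x)$ in probability. The convergence is almost sure if, in addition,
\begin{equation}\label{strong}
\frac{\eps L^\beta}{\log n}\to\infty\ \text{ a.s. for some }\beta<1-\frac2\alpha,
\qquad \sum_nT\kappa_n<\infty\ \text{ for every }\delta>0.
\end{equation}

Suppose next that $(M^2)''(x)$ and $s'(x)$ exist, that $M^4$ is finite and continuous at $x$, and that $\eps^5L=O_{a.s.}(1)$. Put $\Gamma=\frac12(M^2)''(x)+(M^2)'(x)s'(x)/s(x)$.

\emph{(ii)} If $h=o(\eps)$, then
\[
\sqrt{\eps\hat L}\,\Big(\hat M_n^2(x)-M^2(x)-\tfrac13\eps^2\Gamma\Big)\Rightarrow\mathcal N\big(0,\tfrac12M^4(x)\big).
\]

\emph{(iii)} If $h/\eps\to\phi\in(0,\infty)$, then
\[
\sqrt{\eps\hat L}\,\Big(\hat M_n^2(x)-M^2(x)-\big(K_2\phi^2+\tfrac13\big)\eps^2\Gamma\Big)\Rightarrow\mathcal N\big(0,\tfrac12\theta_\phi M^4(x)\big),
\]
where $\theta_\phi=\frac12\int\big(\int_{(z-1)/\phi}^{(z+1)/\phi}K(u)\,du\big)^2dz$.
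\end{theorem}

If $X$ is positive recurrent with stationary density $p$, then $L/T\to p(x)$ a.s., and we obtain the following.

\begin{cor}[Stationary case]
For a positive Harris recurrent process, parts (ii) and (iii) hold with $n\Delta$ in place of $\hat L$ and $M^4(x)/p(x)$ in place of $M^4(x)$.
\end{cor}

\begin{remark}
Parts (ii) and (iii) have the conclusions and the rate conditions of \cite{song}. They need neither \eqref{strong} nor any regularity of the return times. The conditions $\sigma(x)\ne0$ and $\eps\to0$, and those on $M^2$, $M^4$ and $s$ at $x$, are used tacitly in the statement or the proof in \cite{song}.

The two real additions are Assumption \ref{a5} and, for almost sure convergence only, condition \eqref{strong}. The printed theorem has neither, and Section \ref{counter} shows that it is false on both counts. We do not claim that these additions are the weakest possible.
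\end{remark}

\section{Detailed proof}

We take $x=0$ and write $x_j=X_{j\Delta}$, $\rho=\rho(\Delta)$ and $\psi=(\eps L)^{-1/2}$. The symbols $O$ and $o$ without a subscript hold almost surely. By Assumption \ref{a1}, $M^2$ is continuous and $M^2(z)\le C(1+z^2)$. The inequalities of Doob and Gronwall then give
\begin{equation}\label{growth}
E_z\sup_{t\le u}|X_t-z|^2\le Cu(1+z^2),\qquad u\le1.
\end{equation}

\subsection{Some technical lemmas with proofs}

The first lemma handles the random normalization. Its part (a) is the usual truncated mean bound of renewal theory; see Erickson \cite{eri}.

\begin{lemma}\label{renewal}
Let $0\le\tau_0<\tau_1<\cdots$ be finite, with i.i.d.\ increments $\zeta_k=\tau_k-\tau_{k-1}$ independent of $\tau_0$. Put $N=\#\{k\ge1:\tau_k\le T\}$ and $v=T/E(\zeta_1\wedge T)$.

\emph{(a)} $v\to\infty$, and both $N/v$ and $v/N$ are bounded in probability.

\emph{(b)} For each $n$, let the pairs $(\zeta_k,\xi_k)$ be i.i.d.\ and independent of $\tau_0$. Suppose that $E\xi_1=0$, $E\xi_1^2\to\Sigma$, and $E[\xi_1^2;|\xi_1|>\gamma\sqrt v]\to0$ for every $\gamma>0$. Then $N^{-1/2}\sum_{k\le N}\xi_k\Rightarrow\mathcal N(0,\Sigma)$.
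\end{lemma}

\begin{proof}
(a) Dominated convergence gives $v\to\infty$. Wald's identity for the $\zeta_k\wedge T$ gives $E(N+1)\le2v$. Markov's inequality gives $P(N<k)\le P(\tau_0>T/2)+2k/v$.

(b) The idea is that a few long cycles determine $N$, while the other cycles determine the sum. If $P(F)=g/v$, then $E[\xi_1^2;F]\le\gamma^2g+E[\xi_1^2;|\xi_1|>\gamma\sqrt v]$. So we can let $g\to\infty$ so slowly that $g=o(\sqrt v)$ and $gE[\xi_1^2;F]\to0$ uniformly over such events $F$. By Cauchy--Schwarz, $E[|\xi_1|;F]=o(v^{-1/2})$.

Choose $a$ with $P(\zeta_1>a)\le g/v\le P(\zeta_1\ge a)$. Call $k$ \emph{long} if $\zeta_k>a$, and decide the case $\zeta_k=a$ by independent coins so that $k$ is long with probability $g/v$. For each long $k$, replace $\xi_k$ by an independent draw from the law of $\xi_1$ given that $1$ is not long. The resulting sequence $(\xi_k')$ satisfies $E|\xi_k'-\xi_k|=o(v^{-1/2})$. It is independent of the times
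\[
\tau_k'=\tau_0+km+\sum_{i\le k}(\zeta_i-a)^+,\qquad m=E(\zeta_1\wedge a).
\]
Since $m\ge ag/v$, we have $\operatorname{Var}(\zeta_1\wedge a)\le am\le m^2v/g$. Kolmogorov's inequality gives $\max_{k\le Cv}|\tau_k-\tau_k'|=o_P(mv)$ for every $C$. Each step of $\tau'$ is at least $m$, so $N'=\#\{k\ge1:\tau_k'\le T\}$ equals $N+o_P(v)$.

By Donsker's theorem under Lindeberg's condition, the process $v^{-1/2}\sum_{k\le vt}\xi_k$ converges to $\sqrt\Sigma\,\widetilde W_t$, with $\widetilde W$ a Brownian motion. On bounded intervals it is uniformly within $o_P(1)$ of the same process built from $\xi'$, which is independent of $N'$. By (a), every subsequence has a further one along which $N/v\Rightarrow Y\in(0,\infty)$. Along it, the normalized sum converges to $\sqrt{\Sigma/Y}\,\widetilde W_Y$ with $Y$ independent of $\widetilde W$. This variable has law $\mathcal N(0,\Sigma)$.
\end{proof}

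We next cut the path near $0$ into continuous pieces. Fix a small $\delta$ such that $\sigma\ne0$ on $[-3\delta,3\delta]$, and let $I=[-2\delta,2\delta]$. Set $V_0=0$ and let $U_r$ be the first time $t\ge V_{r-1}$ with $X_t\in I$. It is finite because $L\to\infty$. Let $V_r$ be the first time after $U_r$ at which $X$ jumps, or $|X|=3\delta$, or one unit of time has passed. We call $[U_r,V_r)$ the $r$th \emph{piece}. Let $J_r$ be the jump at $V_r$, possibly zero, and let $\ell_r(t,a)$ be the occupation density of the piece up to time $t$.

The following hold conditionally on the past at $U_r$, with constants that depend neither on $r$ nor on the past.
\begin{itemize}
\item[(P1)] $P(V_r-U_r\le u)\le Cu$, \ $P(\ell_r(V_r,0)>1)\ge1/C$, \ and $E|J_r|^\alpha\le C$.
\item[(P2)] $\ell_r$ is continuous, and $E\sup_t|\ell_r(t,a)-\ell_r(t,b)|^4\le C|a-b|^2$.
\item[(P3)] On the piece, $\ell_r\le G_r$ and $|X_t-X_u|\le G_r\rho(|t-u|)$, where $G_r\ge1$ is determined by the piece and has bounded moments of every order.
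\end{itemize}
The bound on $J_r$ comes from Assumption \ref{a1}. For the rest, note that on a piece $X$ is a nondegenerate diffusion with bounded drift $\mu_0=\mu-\lambda\int c\,d\Pi$, killed at a bounded rate. Its scale function has a positive Lipschitz derivative, and turns it into a Brownian motion whose clock runs at a speed bounded above and below. The assertions thus reduce to standard facts about Brownian motion on a bounded time interval: exit and local time estimates, and L\'evy's modulus \cite[Chapters I, II, VI]{ry}. The constant in that modulus has all moments by Fernique's theorem.

By (P1), only finitely many pieces begin in a bounded time interval, and together they cover $\{t:X_t\in I\}$. Let $R$ be the number begun by time $T$. Averages of martingale differences bounded in $L^p$, $p>1$, tend to zero a.s. Applying this to $1_{\{\ell_r(V_r,0)>1\}}$ and to $G_r^2(1+J_r^2)$, each centered conditionally, gives
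\begin{equation}\label{count}
R=O(L),\qquad \sum_{r\le R}G_r^2(1+J_r^2)=O(L).
\end{equation}

Finally, let $\tau_k=\inf\{t:L_t(0)>k\}$ for $k\ge0$. These times are finite and $X_{\tau_k}=0$, so they cut the path into i.i.d.\ \emph{cycles}. With $N$ and $v$ as in Lemma \ref{renewal}, we have $N\le L\le N+1$, and hence $\eps v\to\infty$. Write $\Lambda_k=L_{\tau_k}(\cdot)-L_{\tau_{k-1}}(\cdot)$, and let $\|\cdot\|$ be the supremum norm on $I$.

\begin{lemma}\label{lt}
We have $E\|\Lambda_1\|^4<\infty$. The invariant measure, suitably normalized, has the continuous density $s=E\Lambda_1$ on $I$, with $s(0)=1$. If $\delta$ is so small that $\frac12\le s\le2$ on $I$, as we assume from now on, then
\[
\eta:=\frac1L+\Big\|\frac{L_T}{Ls}-1\Big\|\quad\text{satisfies}\quad\eta\to0\ \text{a.s.}\quad\text{and}\quad\eta=O_P(L^{-1/2})=o_P(\psi).
\]
\end{lemma}

\begin{proof}
To estimate $\Lambda_1$, start $X$ at $0$. By (P1), $P(U_r\le\tau_1)$ decays geometrically in $r$. Summing (P2) and (P3) over the pieces with Minkowski's inequality gives $E\|\Lambda_1\|^4<\infty$ and $E|\Lambda_1(a)-\Lambda_1(b)|^4\le C|a-b|^2$. The invariant measure is proportional to the mean occupation measure of a cycle \cite[Section VII.3]{asm}, which identifies $s$.

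The centered sums $\Theta_k=\sum_{i\le k}(\Lambda_i-s)$ vanish at $0$ and satisfy $E|\Theta_k(a)-\Theta_k(b)|^4\le Ck^2|a-b|^2$. Kolmogorov's continuity criterion \cite[Theorem I.2.1]{ry} and Doob's inequality give $E\max_{i\le k}\|\Theta_i\|^4\le Ck^2$. Since $L_t(a)$ increases in $t$,
\[
\|L_T-Ls\|\le\|\Theta_N\|+\|\Theta_{N+1}\|+O(1).
\]
The claims on $\eta$ follow from Borel--Cantelli and Lemma \ref{renewal}(a).
\end{proof}

To pass from the sample to the path, define
\[
\pi_n=\Delta\sum_{j=1}^n\delta_{x_j},\qquad Q(f)=\sum_{j=1}^nf(x_j)D_j^2,\qquad A(f)=\int_0^Tf(X_{t-})\,d[X]_t.
\]

\begin{lemma}\label{disc}
\emph{(a)} $\pi_n(F)=\int_FL_T(a)\,da+o(h\wedge\eps)$, uniformly over intervals $F\subset I$.

\emph{(b)} Let $f=f_n$ be deterministic and zero outside $I$, with $0\le f\le C/\eps$ and Lipschitz constant at most $C/(\eps h)$. Then
\[
Q(f)=A(f)+o(\psi)\big(A(f)+L\big)+\Xi_n,\qquad\text{where }\Xi_n=o_P(1)\text{ and }\Xi_n=O(\log n).
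\]
\end{lemma}

\begin{proof}
Let $\bar t=\Delta\lfloor t/\Delta\rfloor$, and let $\mathcal T$ be the set of $t\in[\Delta,T)$ that lie in the same piece as $\bar t$. If this piece is the $r$th, then $|X_t-X_{\bar t}|\le G_r\rho$. The other times $t<T$ with $X_t\in I$ or $X_{\bar t}\in I$ lie within $\Delta$ after some $U_r$ or $V_r$, so their measure is at most $2R\Delta$.

(a) For $t\in\mathcal T$, the indicators $1_F(X_t)$ and $1_F(X_{\bar t})$ differ only if $X_t$ is within $G_r\rho$ of an endpoint of $F$. The error is therefore at most $2R\Delta+4\rho\sum_{r\le R}G_r^2=O(L\rho)=o(h\wedge\eps)$.

(b) If $j\Delta$ lies in the $r$th piece, put $d_j=X_{((j+1)\Delta\wedge V_r)-}-x_j$. It\^o's formula gives
\[
\sum_jf(x_j)d_j^2=\int_{\mathcal T}f(X_{\bar t})\sigma^2(X_t)\,dt
+2\int_{\mathcal T}f(X_{\bar t})(X_t-X_{\bar t})\big(\mu_0(X_t)\,dt+\sigma(X_t)\,dW_t\big).
\]
By \eqref{count}, the $dt$ terms equal $\int_0^T(f\sigma^2)(X_t)\,dt$ up to $O(L\rho/(\eps h))=o(1/\eps)$. The $dW$ term is $\Xi_n$. Its bracket is $O(L\rho^2/\eps^2)=o(1)$, so $\Xi_n=o_P(1)$. Also $E\exp(\pm\Xi_n-\frac12\langle\Xi_n\rangle)\le1$, so $\Xi_n=O(\log n)$ by Borel--Cantelli.

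It remains to treat the ends of the pieces. Let $\omega_r(u)=\sup_{0\le t\le u}|X_{V_r+t}-X_{V_r}|$. By (P1) and \eqref{growth}, almost surely $V_r-U_r>r^{-2}$ for large $r$, and $\sum_r\omega_r(r^{-2})^2<\infty$. Moreover $R^2\Delta\to0$. Hence for large $n$ each of the first $R$ pieces is longer than $\Delta$, and $\sum_{r\le R}\omega_r(\Delta)^2\to0$ by dominated convergence.

We have $D_j=d_j$ unless $j=j(r)$ is the last grid index in a piece with $V_r\le T$. In that case $|d_j|\le G_r\rho$ and $|D_j-J_r|\le G_r\rho+\omega_r(\Delta)$. The squares of these bounds sum to $o(1)$, so Cauchy--Schwarz gives
\[
Q(f)-\sum_jf(x_j)d_j^2=\mathcal J+o\big(1/\eps+\sqrt{\mathcal J/\eps}\big),\qquad \mathcal J=\sum_{V_r\le T}f(x_{j(r)})J_r^2.
\]
By \eqref{count}, replacing $x_{j(r)}$ by $X_{V_r-}$ changes $\mathcal J$ by $O(L\rho/(\eps h))=o(1/\eps)$. This turns $\mathcal J$ into the jump part of $A(f)$, because every jump from the interior of $I$ ends a piece. Finally, $1/\eps=\psi^2L$ and $\sqrt{A(f)/\eps}\le\psi(A(f)+L)$.
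\end{proof}

We can now define the deterministic kernel. Put $K^\circ=K_h1_{[-\delta,\delta]}$ and
\begin{equation}\label{w}
S(a)=\int_{a-\eps}^{a+\eps}s,\qquad Z=\int K^\circ s,\qquad
w(b)=\frac1Z\int_{b-\eps}^{b+\eps}\frac{K^\circ(a)s(a)}{S(a)}\,da.
\end{equation}
Then $Z\to1$, and $w$ satisfies the hypotheses of Lemma \ref{disc}(b). By Fubini's theorem, $ws$ is a probability density, and its mass concentrates at $0$.

\begin{lemma}\label{key}
We have $\hat L/L\to1$ in probability, and
\[
\hat M_n^2(0)=(1+e_n)\frac{A(w)}L+e_n',\qquad e_n,e_n'=o_P(\psi+h^2).
\]
If $L/\log n\to\infty$ a.s.\ and $\sum_nT\kappa_n<\infty$, then also $e_n,e_n'\to0$ a.s.
\end{lemma}

\begin{proof}
Exchanging the two sums in \eqref{est} gives
\[
\hat M_n^2(0)=\frac{Q(\hat w)}{\hat L},\qquad
\hat w(b)=\int_{[b-\eps,b+\eps]}\frac{K_h(a)\,\pi_n(da)}{\pi_n[a-\eps,a+\eps]},\qquad \hat L=\int K_h\,d\pi_n.
\]
If $a$ lies in one half of $[b-\eps,b+\eps]$, then $[a-\eps,a+\eps]$ contains that half. This covering argument, familiar from \cite{dw}, shows that
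\begin{equation}\label{cover}
\int_{[b-\eps,b+\eps]}\frac{\pi_n(da)}{\pi_n[a-\eps,a+\eps]}\le2.
\end{equation}
Thus replacing $K_h$ by $K^\circ$ lowers $\hat w(b)$ by at most $C\kappa_n/(1+b^2)$. By \eqref{growth}, it lowers $Q(\hat w)$ and $\hat L$ by amounts with mean at most $CT\kappa_n$. These amounts are $o_P(h^2L)$, and they tend to zero a.s.\ if $\sum_nT\kappa_n<\infty$. We may therefore make the replacement.

By Lemmas \ref{lt} and \ref{disc}(a), $\pi_n[a-\eps,a+\eps]=(1+O(\eta))LS(a)$ uniformly for $|a|\le\delta$. The total variations of $K^\circ$ and $K^\circ/S$ are $O(1/h)$ and $O(1/(\eps h)+1/\eps^2)$. Integrating by parts with Lemma \ref{disc}(a), and using Lemma \ref{lt} again, we get
\[
\hat L=(1+O(\eta))LZ,\qquad \hat w(b)=(1+O(\eta))Zw(b)+o(\psi^2)\chi(b)
\]
uniformly in $b$. Here $\chi\ge0$ is a fixed Lipschitz function that vanishes outside $I$ and equals $1$ on $[-3\delta/2,3\delta/2]$. Since $Q$ is positive and linear,
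\[
\frac{Q(\hat w)}{\hat L}=(1+O(\eta))\frac{Q(w)}L+o(\psi^2)\frac{Q(\chi)}L.
\]
Now apply Lemma \ref{disc}(b) to $w$ and $\chi$, and note that $A(\chi)=O(L)$ by \eqref{count}.
\end{proof}

\subsection{The proof of Theorem \ref{main}}

Write $A(w)=\tilde A_T+\cM_T$, where
\[
\tilde A_t=\int_0^t(wM^2)(X_u)\,du,\qquad \cM_t=\int_0^t\!\!\int w(X_{u-})c^2(X_{u-},y)\,\bar\nu(du,dy).
\]
Let $\cM^B$ be defined like $\cM$, with $c^2\wedge B$ in place of $c^2$. By Lemma \ref{lt},
\begin{equation}\label{split}
\frac{A(w)}L=(1+O(\eta))\,m_n+\frac{\cM_T}L,\qquad m_n=\int M^2ws\to M^2(0).
\end{equation}
The time before the first cycle is negligible, since $\cM_{\tau_0}=O(1/\eps)=o(\psi L)$.

\medskip\noindent\textbf{Consistency.}
By Lemma \ref{key} and \eqref{split}, it suffices to show that $\cM_T/L\to0$. Let $p=\min(2,\alpha/2)$. The Burkholder--Davis--Gundy inequality bounds the $p$th moment of $\cM$ by the expected sum of the $p$th powers of its jumps, so
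\[
E\sup_{\tau_0\le t\le\tau_k}|\cM_t-\cM_{\tau_0}|^p\le Ck\int w^ps\le Ck\eps^{1-p}.
\]
Lemma \ref{renewal}(a) now gives $\cM_T/L=O_P((\eps v)^{1/p-1})=o_P(1)$.

Assume \eqref{strong}, which implies $L/\log n\to\infty$. Fix $\gamma\in(0,1)$ and put $\theta=\gamma/(B\|w\|)$. Since $e^z-1-z\le\gamma|z|$ for $|z|\le\gamma$, the processes $\exp(\pm\theta\cM^B_t-\gamma\theta\tilde A_t)$ are supermartingales. By Borel--Cantelli, almost surely for large $n$,
\[
|\cM_T^B|\le\gamma\tilde A_T+3\gamma^{-1}B\|w\|\log n\qquad\text{for all integers }1\le B\le n.
\]
Take $B=\lceil L^{1-\beta}\rceil$, which is eventually at most $n$ because $L^2\Delta\to0$ and $n\Delta\to\infty$. The last term is then $o(L)$ by \eqref{strong}. As $1-\beta>2/\alpha$, (P1) and Borel--Cantelli give $\max_{r\le R}J_r^2\le B$ for large $n$. So $\cM_T$ and $\cM_T^B$ differ only through their compensators, by $O(B^{1-\alpha/2}L)=o(L)$. Hence $\limsup|\cM_T|/L\le\gamma M^2(0)$ a.s. Letting $\gamma\to0$ proves (i).

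\medskip\noindent\textbf{Asymptotic normality.}
We prove (ii) and (iii) together by allowing $\phi=0$, with $\theta_0=1$. Shrink $\delta$ so that $M^4$ is bounded on $I$. Now $h^2=O(\eps^2)$ and $\eps^2=O(\psi)$, so Lemma \ref{key} and \eqref{split} give
\begin{equation}\label{final}
\hat M_n^2(0)=m_n+\cM_T/L+o_P(\psi).
\end{equation}
Let $Y_1$ have density $K$, and let $Y_2$ be independent of $Y_1$ and uniform on $[-1,1]$.

\emph{Bias.} Put $a=hY_1$ and $b=a+\eps Y_2$. By \eqref{w},
\[
m_n-M^2(0)=\frac1ZE\Big[\big(M^2(b)-M^2(0)\big)s(b)\,\frac{2\eps s(a)}{S(a)};\ |a|\le\delta\Big].
\]
Since $s'(0)$ exists, $2\eps s(a)/S(a)=1+o(|a|+\eps)$. The integrand is therefore $(M^2)'(0)b+\Gamma b^2+o(a^2+\eps^2)$, and the remainder is bounded by $C(a^2+\eps^2)$. The linear term has mean zero by symmetry. Dominated convergence gives
\begin{equation}\label{bias}
m_n=M^2(0)+\big(K_2\phi^2+\tfrac13\big)\eps^2\Gamma+o(\eps^2).
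\end{equation}

\emph{Variance.} By \eqref{w}, $\eps w(\eps z)$ converges boundedly, for almost every $z$, to $H(z)=\frac12P(|z-\phi Y_1|\le1)$. This is the density of $\phi Y_1+Y_2$. By Scheff\'e's lemma, the densities $\eps(ws)(\eps z)$ converge to $H$ in $L^1$. So the i.i.d.\ centered variables $\xi_k=\sqrt\eps\,(\cM_{\tau_k}-\cM_{\tau_{k-1}})$ satisfy
\[
E\xi_1^2=\eps\int w^2M^4s\ \longrightarrow\ M^4(0)\int H^2=\tfrac12\theta_\phi M^4(0).
\]

\emph{Lindeberg's condition.} Define $\xi_1^B$ from $\cM^B$ in the same way. The function $M^4-\lambda\int(c^4\wedge B^2)\,d\Pi$ is continuous at $0$, so
\[
\limsup_nE(\xi_1-\xi_1^B)^2\le C\lambda(0)\int\big(c^4(0,y)-B^2\big)^+\,\Pi(dy).
\]
The right side tends to $0$ as $B\to\infty$. For fixed $B$, the Burkholder--Davis--Gundy inequality gives
\[
E(\xi_1^B)^4\le C_B\,\eps^2\Big(E\Big(\int w^2\Lambda_1\Big)^2+\int w^4s\Big)=O(1/\eps)=o(v).
\]
These two bounds imply the last hypothesis of Lemma \ref{renewal}(b).

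\emph{Conclusion.} Both $\tilde A$ and $\tilde A+\cM$ are increasing, so the unfinished cycle satisfies
\[
\sqrt\eps\,|\cM_T-\cM_{\tau_N}|\le|\xi_{N+1}|+C\|\Lambda_{N+1}\|.
\]
This is $o_P(\sqrt v)$: we have $N=O_P(v)$, and the maxima of $|\xi_k|$ and $\|\Lambda_k\|$ over $k\le Cv$ are $o_P(\sqrt v)$ by Lindeberg's condition and Lemma \ref{lt}. Lemma \ref{renewal}(b) therefore yields
\[
\sqrt{\eps L}\;\frac{\cM_T}L=\frac1{\sqrt N}\sum_{k\le N}\xi_k+o_P(1)\Rightarrow\mathcal N\big(0,\tfrac12\theta_\phi M^4(0)\big).
\]
Together with \eqref{final}, \eqref{bias} and $\hat L/L\to1$, this proves (ii) and (iii).\qed

\subsection{Two counterexamples to the printed statement}\label{counter}

Both examples satisfy all the hypotheses of \cite[Theorem 2.5]{song}, with $x=X_0=0$. The proof above does not depend on them.

\medskip\noindent\textbf{Almost sure convergence can fail.}
Deheuvels \cite{deh} found the same obstruction for density estimators. Let $dX_t=-X_t\,dt+dW_t+dP_t$, where $P_t$ is a unit Poisson process. Then $M^2=2$, the process is positive recurrent, and $L\sim p(0)T$ with $p(0)>0$. Take $K$ supported in $[-1,1]$, $\Delta=n^{-5/6}$ and $h=\eps=(\log\log\log n)/T$.

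Consider $n=2^{k^2}$, and let $N_k=\lceil2p(0)T\rceil$ for this $n$. Call a cycle \emph{bad} if it contains a jump from $[-2\eps,2\eps]$. A cycle is bad with probability at most $\int_{-2\eps}^{2\eps}s\le8\eps$. Since $\sum_kN_{k-1}\eps<\infty$, almost surely none of the first $N_{k-1}$ cycles is bad for large $k$. The events that no cycle with index in $(N_{k-1},N_k]$ is bad are independent. For large $k$ their probabilities are at least $(1-8\eps)^{N_k}\ge1/k$, so infinitely many of them occur.

For these $n$ we have $A(w)=\int wL_T\sim L$. By Lemma \ref{key}, $\hat M_n^2(0)$ almost surely has $1$ as a limit point, although $M^2(0)=2$.

\medskip\noindent\textbf{Without a tail condition, all three parts can fail.}
Let $dX_t=e^{-X_t^4}dW_t$, so that $M^2(0)=1$, and let $K$ be Gaussian. Then $X_t=\widetilde W_u$ for a Brownian motion $\widetilde W$, where $u=[X]_t$ and $t=\int_0^u\exp(2\widetilde W_r^4)\,dr$.

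Almost surely, both $\max_{r\le u}|\widetilde W_r|$ and the Brownian local time at $0$ equal $u^{1/2+o(1)}$, and $\widetilde W$ oscillates by $O(\sqrt{\log u})$ on unit subintervals of $[0,u]$. Hence $\log T\sim2\max_{t\le T}X_t^4$. With $q=(\log T)^{1/4}$, it follows that for large $T$
\[
\max_{t\le T}|X_t|\le q,\qquad L=q^{1+o(1)},\qquad [X]_T\le q^3.
\]

Take $\Delta=n^{-1/2}$, $\eps=q^{-1/2}$, and either $h=\eps$ or $h=q^{-2/3}$. Assumption \ref{a4} holds and $\eps^5L\to0$. Every weight $K_h(x_i)$ is eventually at least $\exp(-q^{10/3})$, so $\hat L\ge T^{1-o(1)}$. On the other hand, \eqref{cover} gives $Q(\hat w)\le Ch^{-1}\sum_jD_j^2$. This is $O_P(q^4)$, as one sees by stopping the martingale $X$ when $[X]$ reaches $q^3$. Thus $\hat M_n^2(0)\to0$ in probability, which contradicts the printed (i), (ii) and (iii).

\end{document}
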